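# How Much Monte Carlo Error Can Hide from a $K$-Cell Convergence Diagnostic?

Claude

*Autonomous unpublished manuscript*

## Abstract

On a discrete state space, such as the set of cluster allocations, Markov chain Monte Carlo (MCMC) output can be checked by comparing the visit frequencies of $K$ disjoint cells with their unnormalized posterior weights. Part of the Monte Carlo error is asymptotically independent of this comparison. We ask how small the best choice of cells can make that part. For every irreducible, aperiodic, reversible chain $P$ on more than $K$ but finitely many states, we show that the optimal worst-case hidden variance is at least $2/\lambda_{K+1}-1$ and at most $O(\log K/\log\log K)/\lambda_{K+1}$. Here $\lambda_{K+1}$ is the $(K+1)$th smallest eigenvalue of $I-P$. No extra cells and no gap between eigenvalues are required. A Gibbs sampler for a clustering posterior shows that the factor $\log K/\log\log K$ is sharp, even if polynomially many more cells are allowed. The main tool is a Poincaré inequality for functions with mean zero on $K$ disjoint sets. The upper bound is an existence result, and we do not claim that the cells or their weights can be computed efficiently.

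*Keywords:* Bayesian clustering, Markov chain Monte Carlo, convergence diagnostic, Hotelling statistic, Poincaré inequality.

## 1. Introduction

Bayesian clustering describes uncertainty about the grouping of data by a posterior distribution on partitions. There are too many partitions to enumerate, so summaries such as the consensus matrix are usually estimated by MCMC. The samplers often mix slowly, which makes the error of these estimates hard to judge.

In conjugate models the posterior is known up to a constant, and this provides a check on the simulation. Following an idea of Zellner and Min [19], Asgharian, Lysy and Partovi Nia [1] compare the visit frequencies of $K$ disjoint cells with their known relative weights. They use a Hotelling statistic, calibrated by regenerative sampling [16]. Their theory allows arbitrary cells, and for applications they suggest the $K$ most probable states.

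A run may reproduce the relative weights of the cells perfectly and still estimate another quantity badly. How much error can escape in this way when the cells are chosen as well as possible? If arbitrary functions could be monitored, one would choose the slowest eigenfunctions of the chain, and the answer would be of order $1/\lambda_{K+1}$. Indicators of disjoint sets are far more rigid. They can be poor approximations to the eigenfunctions, and the chain need not have $K$ distinct modes.

Related work treats control variates [7] and stratification [8] for MCMC, the compression of a chain onto selected states [9], and the choice of blocks for averaging kernels [5]. The guarantees in [5, 9] are expressed through a Nyström error or a rounding error of the particular selection. Higher-order Cheeger inequalities [12, 14, 15] produce disjoint sets with small boundaries, which is a different requirement from ours. Kwok et al. [11] approximate one function by a step function with $O(K)$ levels, but the steps depend on the function. The closest result we know is due to Oveis Gharan and Trevisan [17]. They partition a graph into at most $K$ parts of inner conductance $\Omega(\lambda_{K+1}/K^2)$. For our problem this route loses a factor polynomial in $K$.

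In this paper we determine the loss for finite reversible chains. With at most $K$ cells, the hidden variance can always be made $O(\log K/\log\log K)/\lambda_{K+1}$, and this order cannot be improved. In spectral terms, the Courant–Fischer theorem characterizes $\lambda_{K+1}$ through the best $K$ linear constraints. We find the worst-case cost of requiring those constraints to be averages over disjoint sets. The result concerns asymptotic variances and the existence of good cells. It gives neither a fast algorithm nor a way to detect modes that a finite run has never reached.

Section 2 recalls the clustering framework and the diagnostic. Section 3 defines the hidden variance and states the main results. Section 4 presents a clustering model in which the bound is attained, and Section 5 discusses open questions. The main proofs are in Appendix A.

## 2. Bayesian Clustering

Let $S_M$ be a set of $M$ cluster allocations of positive posterior probability. After the model parameters are integrated out, allocation $x$ has probability $\Pi_x=\pi_x/Z$, where $\pi_x$ is computable and $Z$ is unknown. Our upper bounds use no further structure, so they apply to any finite state space.

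A *design* $\mathcal S$ is a family of disjoint nonempty cells $\mathcal S_1,\mathcal S_2,\ldots\subseteq S_M$. The remaining states, if there are any, are not monitored. The diagnostic takes the weights $q_i=\sum_{x\in\mathcal S_i}\pi_x$ as given and uses the functions $g_i=1_{\mathcal S_i}/q_i$, all of which have posterior mean $Z^{-1}$. Write
$$
\mathcal G=\operatorname{span}\{g_i\},\qquad 
\mathcal G_0=\Big\{\sum_i a_ig_i:\ \sum_i a_i=0\Big\}.
$$
Thus $\mathcal G_0$ consists of the members of $\mathcal G$ with posterior mean zero. We call them *contrasts*.

Let $\bar h_n$ be the average of a function $h$ over $n$ iterations, and let $\gamma^2(h)$ be the asymptotic variance of $\sqrt n\,\bar h_n$. With known covariances, the statistic of [1] can be written as
$$
T_n^2=\max_{0\ne g\in\mathcal G_0}\frac{n\,\bar g_n^{\,2}}{\gamma^2(g)}. \tag{1}
$$
The regenerative version is asymptotically equivalent to (1). It comes with an estimator $\hat Z^{-1}$ of $Z^{-1}$, which averages the function $\sum_i w_ig_i$ whose weights minimize the asymptotic variance subject to $\sum_i w_i=1$.

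## 3. Hidden Variance

### 3.1. Preliminaries

Let $P$ be irreducible, aperiodic and reversible with respect to $\Pi$. Inner products $\langle\cdot,\cdot\rangle$ and norms $\|\cdot\|$ are those of $L^2(\Pi)$, and $\Pi h=\langle h,1\rangle$. The operator $I-P$ has eigenvalues $0=\lambda_1<\lambda_2\le\cdots\le\lambda_M<2$ and orthonormal eigenfunctions $\phi_j$. The asymptotic variance is
$$
\gamma^2(h)=\sum_{j\ge2}\Big(\frac2{\lambda_j}-1\Big)\langle h,\phi_j\rangle^2 .
$$

Define the *hidden variance* of $h$ by
$$
\gamma^2(h\mid\mathcal S)=\min_{g\in\mathcal G_0}\gamma^2(h-g),
$$
and let $g^h$ be the minimizing contrast. The Monte Carlo error splits as
$$
\sqrt n(\bar h_n-\Pi h)=\sqrt n(\bar h_n-\bar g^h_n-\Pi h)+\sqrt n\,\bar g^h_n . \tag{2}
$$
By (1), the square of the last term is at most $\gamma^2(h)T_n^2$, so the diagnostic controls it. The function $h-g^h$ is orthogonal to $\mathcal G_0$ for the quadratic form $\gamma^2$. By the multivariate central limit theorem, the first term on the right of (2) therefore converges to $\mathcal N(0,\gamma^2(h\mid\mathcal S))$ and is asymptotically independent of all contrast averages. Conditioning on a passed test, at any fixed level, leaves this limit unchanged. The same decomposition is familiar from rerandomized experiments [13].

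The quantity we study is
$$
H_K=\min_{\mathcal S:\ \text{at most }K\text{ cells}}\ \ \max_{h:\ \operatorname{var}_\Pi(h)=1}\ \gamma^2(h\mid\mathcal S).
$$
Throughout, $C$ denotes a universal constant whose value may change, and
$$
\ell(K)=\frac{\log(16K)}{\log\log(16K)} .
$$
This function is increasing for $K\ge1$.

### 3.2. The Best Design

**Theorem 3.1.** *For every irreducible, aperiodic, reversible chain on $M$ states and every $1\le K<M$,*
$$
\frac2{\lambda_{K+1}}-1\ \le\ H_K\ \le\ \frac{C\,\ell(K)}{\lambda_{K+1}} .
$$

Both sides involve the same eigenvalue. When $P$ is positive semidefinite, as random-scan Gibbs samplers and lazy chains are, the left side is at least $1/\lambda_{K+1}$. The spectrum then determines $H_K$ up to the factor $C\ell(K)$. The upper bound follows from a Poincaré inequality.

**Theorem 3.2.** *For every irreducible reversible chain on $M$ states and every $1\le K<M$, there are at most $K$ disjoint nonempty sets such that*
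$$
\|u\|^2\le\frac{C\,\ell(K)}{\lambda_{K+1}}\,\langle u,(I-P)u\rangle \tag{3}
$$
*for every function $u$ that has $\Pi$-mean zero on each of these sets.*

The same cells also give accurate estimators.

**Corollary 3.3.** *Under the assumptions of Theorem 3.1, take the cells of Theorem 3.2 as the design. Then:*

1. *For every $h$, the adjusted estimator $\bar h_n-\bar g^h_n$ has asymptotic variance at most $C\ell(K)\operatorname{var}_\Pi(h)/\lambda_{K+1}$. In particular, one design serves all entries of the consensus matrix.*
2. *The estimator $\hat Z^{-1}$ has asymptotic relative variance at most $C\ell(K)/\lambda_{K+1}$.*

The coefficients in both estimators can be replaced by consistent regenerative estimates [1, Theorem 3.1] without changing the limits.

The proof of Theorem 3.2 rests on a dichotomy. If the number of small eigenvalues grows slowly with the threshold, we find a set that the chain leaves slowly and mixes within quickly. Such a set costs one cell and accounts for one eigenvalue. We remove these sets until the eigenvalue count grows quickly, at which point there are cells to spare. The spare cells need only be weakly correlated with the remaining slow functions. A correlation of about $K^{-1/m}$ can be achieved at a cost $m$ in the inequality, and balancing the two gives $\ell(K)$.

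### 3.3. Practical Considerations

Individual states can be far from the best cells. Suppose that $P$ is positive semidefinite and that the cells have union $U$. Put $\gamma_2=2/\lambda_2-1$. Every contrast satisfies $\gamma^2(g)\ge\|g\|^2$ and $|\langle\phi_2,g\rangle|\le\|\phi_21_U\|\,\|g\|$. Hence
$$
\gamma^2(\phi_2\mid\mathcal S)
=\gamma_2-\max_{0\ne g\in\mathcal G_0}\frac{\gamma_2^2\langle\phi_2,g\rangle^2}{\gamma^2(g)}
\ \ge\ \gamma_2\big(1-\gamma_2\|\phi_21_U\|^2\big).
$$
For example, let the state be a sign together with a label in $\{1,\ldots,M'\}$. At each step, redraw the label uniformly and flip the sign with probability $p<1/2$. Any $K\le pM'$ singletons leave a hidden variance of at least $(1/p-1)/2$. The two cells defined by the sign leave a hidden variance of at most $1$.

The covariance weighting also matters. When the cells cover $S_M$, a simpler adjustment replaces each observed cell frequency by its true probability. This can lose a factor of order $K$. Consider states $0,\ldots,K$ with $K\ge2$, let $P_{0j}=P_{j0}=1/(K+1)$ for $j\ge1$, and put the remaining probability on the diagonal. Then $\lambda_2=\cdots=\lambda_K=1/(K+1)$ and $\lambda_{K+1}=1$. Any partition into at most $K$ cells puts some $x\ne0$ in the same cell as another state $y$. The function $h\propto1_x-1_y$ has mean zero on every cell, so reweighting does not change its asymptotic variance. At least a quarter of its squared norm lies in the eigenspace of $\lambda_2$, which gives $\gamma^2(h)\ge(2K+1)\|h\|^2/4$.

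## 4. Illustration

### 4.1. A Paired Clustering Model

Suppose that $2d$ observations form $d$ designated pairs. Consider the partition model [10] in which the posterior weight of an allocation is a product over its clusters. Singletons and designated pairs have weight one, and all other clusters have weight zero. This idealizes well-separated pairs, each of which is equally likely to be joined or split.

The posterior is uniform on $\{-1,1\}^d$, with one coordinate for each pair. The random-scan Gibbs sampler picks an observation and reallocates it, which amounts to redrawing one uniformly chosen coordinate. The eigenfunctions of $I-P$ are the products $\chi_J(x)=\prod_{i\in J}x_i$, with eigenvalues $|J|/d$.

### 4.2. Sharpness

**Theorem 4.1.** *For every $\alpha\ge1$ there is $c_\alpha>0$ with the following property. Let $k\ge2$, and take the model above with $d=\lceil32\alpha\log(2k)\rceil$. Then, for all $K\le k^\alpha$,*
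$$
H_K\ \ge\ \frac{d}{20\log d}\ \ge\ \frac{c_\alpha\,\ell(k)}{\lambda_{k+1}} .
$$

Taking $\alpha=1$ and $K=k$ shows that $\ell(K)$ is the correct order in Theorem 3.1, and hence also in Theorem 3.2. Taking $\alpha>1$ shows that polynomially many additional cells do not remove the factor. Without any monitoring, the worst-case variance in this model is $2d-1$. Exponentially many cells, within the stated range, therefore reduce it by at most a factor of order $\log d$.

## 5. Discussion

For finite reversible chains, we have determined how closely $K$ cell frequencies can match the $K$ slowest eigenfunctions as a check on Monte Carlo error. The worst-case price of using cells is of order $\log K/\log\log K$.

The deduction of the upper bound from (3) does not use reversibility. That bound therefore holds for nonreversible chains too, with the eigenvalues of the additive reversibilization $(P+P^*)/2$. We make no corresponding claim for the lower bound.

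Our construction uses the whole transition matrix, and the constant it produces is too large for numerical use. The diagnostic also needs the weights $q_i$, which may be hard to compute for large cells. It remains open whether cells with tractable weights, such as sets of allocations consistent with a dendrogram, can approach $H_K$ in useful clustering models.

## Appendix A. Proofs

The barrier argument in Lemma A.3 adapts that of Batson, Spielman and Srivastava [2], with the higher-rank upper barrier of [6]. Raising a Gram kernel to a power, as in Lemma A.1, is a device from the rounding of semidefinite programs [4]. Localization in a spectral embedding and the use of the hypercube as an extremal example follow [12]. The extremal set in Lemma A.2 is in the spirit of [17].

### A.1. A reduction

Fix $K$, put $\lambda=\lambda_{K+1}$, and define the reversible Markov kernel
$$
Q=\lambda\{(1+\lambda)I-P\}^{-1}=\frac{\lambda}{1+\lambda}\sum_{t\ge0}\frac{P^t}{(1+\lambda)^t}.
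$$
The eigenvalues of $I-Q$ are $\lambda_j/(\lambda_j+\lambda)$, so the $(K+1)$th of them equals $1/2$. The Dirichlet form
$$
\mathcal E(u)=\langle u,(I-Q)u\rangle=\tfrac12\sum_{x,y}\Pi_xQ_{xy}|u_x-u_y|^2
$$
satisfies
$$
\mathcal E(u)\le\|u\|^2,\qquad \mathcal E(u)\le\lambda^{-1}\langle u,(I-P)u\rangle. \tag{4}
$$
It is thus enough to prove (3) with right side $C\ell(K)\mathcal E(u)$.

For vector-valued functions, $\|\cdot\|^2$ and $\mathcal E$ are summed over coordinates, and $|\cdot|$ is the Euclidean norm. For a nonempty set $A$ write
$$
e_A=\frac{1_A}{\sqrt{\Pi(A)}},\qquad Q(A,B)=\sum_{x\in A,\,y\in B}\Pi_xQ_{xy},\qquad \Phi(A)=\mathcal E(e_A)=\frac{Q(A,A^c)}{\Pi(A)} .
$$
Let $\mathcal E_A$ be the sum defining $\mathcal E$, restricted to $x,y\in A$.

For $D\subseteq S_M$, consider $\mathcal E$ on the functions that vanish outside $D$. Let $V_D(s)$ be the span of its eigenfunctions with eigenvalue below $s$, and let $\operatorname{pr}$ be the orthogonal projection onto $V_D(s)$. For such functions,
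$$
\|u-\operatorname{pr}u\|^2\le\frac{\mathcal E(u-\operatorname{pr}u)}{s},\qquad
\mathcal E(u)=\mathcal E(\operatorname{pr}u)+\mathcal E(u-\operatorname{pr}u). \tag{5}
$$

We use three known results. The first two are forms of Cheeger's inequality [18].

* **(F1)** If $f\ge0$ is nonzero, then some nonempty $A\subseteq\{f>0\}$ has $\Phi(A)^2\le2\mathcal E(f)/\|f\|^2$.
* **(F2)** Suppose that $Q(E,A\setminus E)\ge\eta\min\{\Pi(E),\Pi(A\setminus E)\}$ for all $E\subseteq A$. Then $\|u1_A\|^2\le2\eta^{-2}\mathcal E_A(u)$ whenever $u$ has mean zero on $A$.
* **(F3)** Given $v_1,\ldots,v_N\in\mathbb R^d$ with $N>4d$, there is a set $J$ of at most $4d$ indices such that $\sum_{j\in J}v_jv_j'\succeq\frac{d}{4N}\sum_{j=1}^N v_jv_j'$.

Fact (F3) follows from the dual-set spectral sparsification lemma of [3]. Whiten the vectors on their span, and take the standard basis of $\mathbb R^N$ as the second set. That lemma gives at most $4d$ nonzero weights, each at most $(1+\sqrt{N/4d})^2\le N/d$, for which the weighted sum has least eigenvalue at least $1/4$.

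### A.2. Covering a slow embedding

**Lemma A.1.** *Suppose that $\dim V_D(s)\le d$, where $d\ge1$. Let $F\ne0$ be a vector-valued function vanishing outside $D$, and put*
$$
\nu(A)=\sum_{x\in A}\Pi_x|F_x|^2,\qquad \sigma=\max_{|z|=1}\sum_x\Pi_x(z\cdot F_x)^2 .
$$
*Let an integer $m\ge3$ and a number $r\in(0,1)$ satisfy*
$$
(m+1)\,\mathcal E(F)\le \tfrac s4\|F\|^2,\qquad d\,\sigma\,r^{m-2}\le\tfrac1{16}\|F\|^2 . \tag{6}
$$
*Then there are at most $32d$ disjoint nonempty sets $C_j\subseteq D$ and vectors $z_j\ne0$ such that $\sum_j\nu(C_j)\ge\|F\|^2/4$ and*
$$
2z_j\cdot F_x\ge r\big(|z_j|^2+|F_x|^2\big)\qquad(x\in C_j). \tag{7}
$$
*Moreover, every nonempty $E\subseteq C_j$ satisfies $|\langle F,e_E\rangle|^2\ge r^2\nu(E)$.*

*Proof.* Normalize so that $\|F\|=1$. On $\{F\ne0\}$ define
$$
c(x,y)=\frac{2F_x\cdot F_y}{|F_x|^2+|F_y|^2}=2\int_0^\infty \big(e^{-t|F_x|^2}F_x\big)\cdot\big(e^{-t|F_y|^2}F_y\big)\,dt .
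$$
This kernel is positive semidefinite with unit diagonal, and so is its entrywise $m$th power. Hence there is a vector-valued $\Psi$, vanishing where $F$ does, with $\Psi_x\cdot\Psi_y=|F_x||F_y|\,c(x,y)^m$. Since $1-c^m\le m(1-c)$ on $[-1,1]$,
$$
|\Psi_x-\Psi_y|^2=(|F_x|-|F_y|)^2+2|F_x||F_y|(1-c^m)\le(m+1)|F_x-F_y|^2 .
$$
The final bound also holds if $F_x$ or $F_y$ is zero. By (5) and (6), $\|\operatorname{pr}\Psi\|^2\ge3/4$.

Choose the sets greedily. As long as there is a $z\ne0$ for which the uncovered states satisfying (7) have $\nu$-mass at least $1/(32d)$, take those states as the next $C_j$. This stops after at most $32d$ steps. Let $R$ be the set of uncovered states with $F\ne0$.

Fix $x\in R$. Using $z=F_x$ and $z=-F_x$, we see that the states $y\in R$ with $|c(x,y)|\ge r$ have mass at most $1/(16d)$. Also $|F_y|^2c(x,y)^2\le(F_x\cdot F_y)^2/|F_x|^2$. Therefore
$$
\sum_{y\in R}\Pi_y|F_y|^2|c(x,y)|^m\le\frac1{16d}+r^{m-2}\sigma\le\frac1{8d}.
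$$
For any scalar function $u$, the inequality $2|u_xu_y||F_x||F_y|\le u_x^2|F_y|^2+u_y^2|F_x|^2$ now gives
$$
|\langle\Psi1_R,u\rangle|^2\le\sum_{x,y\in R}\Pi_x\Pi_y\,u_x^2|F_y|^2|c(x,y)|^m\le\frac{\|u\|^2}{8d}.
$$
Summing over an orthonormal basis of $V_D(s)$ yields $\|\operatorname{pr}(\Psi1_R)\|^2\le1/8$. Thus
$$
\tfrac34\le\|\operatorname{pr}\Psi\|^2\le\tfrac14+2\sum_j\nu(C_j),
$$
which is the required bound on the mass.

Finally, (7) implies $|F_x-rz_j|^2\le(1-r^2)|F_x|^2$ on $C_j$. The mean of $F$ on $E$ is its best constant approximation there. Hence $\nu(E)-|\langle F,e_E\rangle|^2\le(1-r^2)\nu(E)$. ∎

### A.3. Slow growth of the eigenvalue count

Fix $s_0=2^{-30}$.

**Lemma A.2.** *Suppose that $d=\dim V_D(s_0)\ge1$ and $\dim V_D(1/4)\le4d$. Then there is a nonempty $A\subseteq D$ with $\Phi(A)\le1/8$ such that $\|u1_A\|^2\le C\,\mathcal E_A(u)$ for every $u$ with mean zero on $A$.*

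*Proof.* Let $\omega(A)=\sum_i\|\xi_i1_A\|^2$, where $(\xi_i)$ is an orthonormal basis of $V_D(1/4)$. This is a measure of total mass at most $4d$. We first find a set with small $\Phi$ and bounded $\omega$.

Let the coordinates of $F$ form an orthonormal basis of $V_D(s_0)$. Then $\|F\|^2=d$, $\sigma=1$ and $\mathcal E(F)\le s_0d$. Lemma A.1 applies with $s=1/4$, dimension bound $4d$, $r=0.99$ and $m=500$. It gives at most $128d$ sets $C_j$. Their masses $w_j=\nu(C_j)$ sum to at least $d/4$, so $\sum_jw_j^2\ge d/2048$.

For $x\in C_j$, (7) gives $|F_x-z_j|^2\le(|z_j|^2+|F_x|^2)/100$. Together with $|F_x|\le|z_j|+|F_x-z_j|$, this implies $|F_x-z_j|\le|z_j|/4$. Define
$$
f_j(x)=\big(\tfrac12|z_j|-|F_x-z_j|\big)_+,\qquad B_j=\{f_j>0\}\subseteq D .
$$
On $C_j$ we have $f_j\ge|z_j|/4\ge|F|/5$, and so $\|f_j\|^2\ge w_j/25$.

If $x\in C_j$ and $y\in B_j$, the angle between $F_x$ and $F_y$ is at most $\arcsin\frac14+\arcsin\frac12<\pi/4$. The $C_j$ are disjoint and $\sigma=1$. For every $y$ with $F_y\neq0$ it follows that
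$$
\sum_jw_j1_{B_j}(y)\le2\sum_x\Pi_x\frac{(F_x\cdot F_y)^2}{|F_y|^2}\le2 . \tag{8}
$$
The left side vanishes when $F_y=0$. In particular, every $w_j\le2$. We also have
$$
|f_j(x)-f_j(y)|^2\le|F_x-F_y|^2\{1_{B_j}(x)+1_{B_j}(y)\}.
$$
Combining this with (8),
$$
\sum_jw_j\Big\{\frac{\mathcal E(f_j)}{s_0}+\omega(B_j)\Big\}\le4d+8d\le2^{15}\sum_jw_j^2 .
$$
Thus some $j$ has $\mathcal E(f_j)\le25\cdot2^{15}s_0\|f_j\|^2$ and $\omega(B_j)\le2^{16}$. By (F1), there is $A_0\subseteq B_j$ with $\Phi(A_0)\le1/16$ and $\omega(A_0)\le2^{16}$.

Now put $\kappa=2^{-20}$, and let $A$ minimize $\Phi+\kappa\omega$ over the nonempty subsets of $D$. Comparison with $A_0$ gives $\Phi(A)\le1/8$. By Cauchy–Schwarz and (5),
$$
\omega(A)\ge\sum_i\langle\xi_i,e_A\rangle^2\ge1-4\Phi(A)\ge\tfrac12 .
$$
Split $A$ into nonempty sets $E$ and $E'$. Minimality gives
$$
\Phi(E)\ge\Phi(A)+\kappa\omega(E'),\qquad \Phi(E')\ge\Phi(A)+\kappa\omega(E).
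$$
Multiply these by $\Pi(E)$ and $\Pi(E')$ respectively, and add. Since
$$
\Pi(E)\Phi(E)+\Pi(E')\Phi(E')=\Pi(A)\Phi(A)+2Q(E,E'),
$$
we obtain $2Q(E,E')\ge\kappa\,\omega(A)\min\{\Pi(E),\Pi(E')\}$. Now (F2) applies with $\eta=\kappa/4$. ∎

### A.4. Using the spare cells

**Lemma A.3.** *Let $d=\dim V_D(s_0)\ge1$. There are at most $4d$ disjoint subsets of $D$ such that $\|u\|^2\le C\ell(d)\,\mathcal E(u)$ for every $u$ that vanishes outside $D$ and has mean zero on each subset.*

*Proof.* Set
$$
m=2+\lceil8\ell(d)\rceil,\qquad r=(16d)^{-1/(m-2)},\qquad \varepsilon=\frac{r^2}{1600},
$$
$$
\tau=\lceil d/\varepsilon\rceil,\qquad \delta=\frac{2\varepsilon}{\tau},\qquad \theta=\frac{12\varepsilon(m+1)}{s_0}.
$$
Note that $4d\le\tau\le2d/\varepsilon$ and $\delta\le\varepsilon/(2d)$.

Let the coordinates of $\psi:S_M\to\mathbb R^d$ be an orthonormal basis of $V=V_D(s_0)$, and let $\Lambda$ be the matrix of $\mathcal E$ in this basis. For nonempty $E\subseteq D$ put
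$$
v_E=\langle\psi,e_E\rangle,\qquad G_E=\sum_{x\in E}\Pi_x\psi_x\psi_x' .
$$
Then $G_D=I$ and $v_Ev_E'\preceq G_E$, with equality when $E$ is a singleton.

We build a disjoint family $\mathcal F$ one set at a time, starting from the empty family. We track the matrices
$$
\mathbf A=\theta\Lambda+\sum_{E\in\mathcal F}v_Ev_E',\qquad \mathbf B=\sum_{E\in\mathcal F,\ |E|>1}G_E .
$$
Let $a$ be the unique number below the spectrum of $\mathbf A$ for which $\operatorname{tr}(\mathbf A-aI)^{-1}=d/\varepsilon$. Initially $a\ge-\varepsilon$. With $b_t=(1+t/\tau)/32$, we maintain after $t$ steps the conditions
$$
\mathbf B\prec b_tI,\qquad \operatorname{tr}(b_tI-\mathbf B)^{-1}\le32d. \tag{9}
$$
They hold for $t=0$. We show that, while $a<\varepsilon$, a set can be added that preserves (9) and increases $a$ by at least $\delta$. The process then reaches $a\ge\varepsilon$ within $\tau$ steps, and $b_t\le1/16$ throughout.

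*The upper barrier.* Put $X=(b_{t+1}I-\mathbf B)^{-1}$ and $\Delta_+=\operatorname{tr}(b_tI-\mathbf B)^{-1}-\operatorname{tr}X$. Diagonalizing $\mathbf B$ shows that $\Delta_+\ge\operatorname{tr}X^2/(32\tau)$. The set function
$$
U(E)=\frac{\operatorname{tr}(G_EX^2)}{\Delta_+}+\operatorname{tr}(G_EX)
$$
is nonnegative and additive, and $U(D)\le32\tau+32d\le40\tau$.

Suppose that $U(E)\le1$. Then $W=X^{1/2}G_EX^{1/2}$ has trace $w<1$, so $(I-W)^{-1}\preceq I+W/(1-w)$. It follows that $X^{-1}-G_E\succ0$ and
$$
\operatorname{tr}(X^{-1}-G_E)^{-1}\le\operatorname{tr}X+\frac{\operatorname{tr}(G_EX^2)}{1-w}\le\operatorname{tr}X+\Delta_+ .
$$
Hence adding $E$ preserves (9). Adding any singleton also preserves (9), because $\mathbf B$ does not change.

*The lower barrier.* All eigenvalues of $\mathbf A-aI$ are at least $\varepsilon/d\ge2\delta$. Thus $Y=(\mathbf A-(a+\delta)I)^{-1}$ is positive definite, and
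$$
d/\varepsilon<\operatorname{tr}Y\le2d/\varepsilon,\qquad 
\Delta_-:=\operatorname{tr}Y-d/\varepsilon\le\delta\operatorname{tr}Y^2 .
$$
By the Sherman–Morrison formula, adding $E$ increases $a$ by at least $\delta$ whenever
$$
L(E):=\frac{|Yv_E|^2}{\Delta_-}-v_E'Yv_E\ge1 .
$$

*Finding a set.* Let $F=Y\psi$, so that $\|F\|^2=\operatorname{tr}Y^2$ and $\langle F,e_E\rangle=Yv_E$. Since $\operatorname{tr}Y^2\ge(\operatorname{tr}Y)^2/d\ge\operatorname{tr}Y/\varepsilon$,
$$
\operatorname{tr}(Y\mathbf AY)=\operatorname{tr}Y+(a+\delta)\operatorname{tr}Y^2\le3\varepsilon\|F\|^2 . \tag{10}
$$
In particular $\theta\,\mathcal E(F)\le3\varepsilon\|F\|^2$, which is the first condition in (6) for $s=s_0$. The second holds because $\sigma\le\|F\|^2$. Take the sets $C_j$ given by Lemma A.1.

By (10), the singletons already in $\mathcal F$ have $\nu$-mass at most $3\varepsilon\|F\|^2$. By (9), the other members of $\mathcal F$ have mass $\operatorname{tr}(Y\mathbf BY)\le\|F\|^2/16$. After deleting all previously used states from the $C_j$, a mass of at least $\|F\|^2/8$ remains.

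Break what remains of each $C_j$ into singletons. Then repeatedly merge two pieces of the same $C_j$ whenever their union has $U\le1$. At the end, each piece is a singleton or has $U\le1$, and each $C_j$ contains at most one piece with $U\le1/2$. The number of pieces is therefore at most $32d+2U(D)\le88\tau$.

The pieces are disjoint, so $\sum_Ev_Ev_E'\preceq I$. By the last assertion of Lemma A.1,
$$
\sum_EL(E)\ge\frac{r^2\|F\|^2}{8\Delta_-}-\operatorname{tr}Y\ge\frac{r^2}{8\delta}-\frac{2d}{\varepsilon}\ge100\tau-2\tau .
$$
Some piece thus has $L(E)\ge1$. Adding it completes the step.

*Conclusion.* At termination, $\mathbf A\succeq\varepsilon I$ and $|\mathcal F|\le\tau$. If $|\mathcal F|>4d$, use (F3) to select a subfamily $\mathcal F'$ of at most $4d$ sets. Otherwise let $\mathcal F'=\mathcal F$. Since $d/(4\tau)\ge\varepsilon/8$, every $v\in V$ satisfies
$$
\|v\|^2\le\frac\theta\varepsilon\,\mathcal E(v)+\frac8{\varepsilon^2}\sum_{E\in\mathcal F'}\langle v,e_E\rangle^2 .
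$$
Let $u$ vanish outside $D$ and have mean zero on every set of $\mathcal F'$. Write $u=v+v^\perp$ with $v\in V$ and $v^\perp\perp V$. The last sum equals $\sum_E\langle v^\perp,e_E\rangle^2$, which is at most $\|v^\perp\|^2$. By (5),
$$
\|u\|^2\le\frac1{s_0}\Big\{12(m+1)+1+\frac8{\varepsilon^2}\Big\}\,\mathcal E(u).
$$
Finally, $m\le C\ell(d)$ and $r^{-4}\le\sqrt{\log(16d)}\le\ell(d)$. ∎

### A.5. Proof of Theorem 3.2

Start with $D=S_M$. While $D$ satisfies the hypotheses of Lemma A.2, remove from it the set that the lemma provides. This produces disjoint sets $A_1,\ldots,A_p$ and a remainder $D$. With $d=\dim V_D(s_0)$, either $d=0$ or $\dim V_D(1/4)>4d$.

Consider a nonzero function $w=\sum_ia_ie_{A_i}+v$ with $v\in V_D(1/4)$. The summands have disjoint supports, and any pair of states meets at most two of these supports. Hence
$$
\mathcal E(w)\le2\Big\{\sum_ia_i^2\Phi(A_i)+\mathcal E(v)\Big\}<\tfrac12\|w\|^2 .
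$$
The $(K+1)$th eigenvalue of $I-Q$ is $1/2$, so the min–max principle gives $p+\dim V_D(1/4)\le K$. In particular, $p+4d\le K$.

Take as cells $A_1,\ldots,A_p$ and, if $d\ge1$, the sets from Lemma A.3. Let $u$ have mean zero on all of them. Lemma A.2 gives
$$
\|u1_{D^c}\|^2\le C\sum_i\mathcal E_{A_i}(u)\le C\,\mathcal E(u).
$$
By (4), it follows that
$$
\mathcal E(u1_D)\le2\mathcal E(u)+2\|u1_{D^c}\|^2\le C\,\mathcal E(u).
$$
Lemma A.3, or (5) when $d=0$, gives $\|u1_D\|^2\le C\ell(K)\,\mathcal E(u1_D)$. Adding the two parts, $\|u\|^2\le C\ell(K)\,\mathcal E(u)$. By (4), this proves (3). ∎

### A.6. Proofs of Theorem 3.1 and Corollary 3.3

For any design with at most $K$ cells, $\dim\mathcal G_0\le K-1$. The span of $\phi_2,\ldots,\phi_{K+1}$ therefore contains a unit vector $h$ that is $\gamma^2$-orthogonal to $\mathcal G_0$. For this $h$,
$$
\gamma^2(h\mid\mathcal S)=\gamma^2(h)\ge2/\lambda_{K+1}-1 .
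$$

For the upper bound, use the cells of Theorem 3.2, and let $\beta=C\ell(K)/\lambda_{K+1}$ be the constant in (3). By (3), the compression of $I-P$ to $\mathcal G^\perp$ is invertible. So for every $h$ there are $u\in\mathcal G^\perp$ and $g\in\mathcal G$ with
$$
(I-P)u=h-g .
$$
In particular, $\Pi g=\Pi h$. The number $e=\langle u,(I-P)u\rangle$ satisfies $e=\langle u,h\rangle\le\|h\|\sqrt{\beta e}$, so $e\le\beta\|h\|^2$. The Poisson-equation formula for the asymptotic variance gives
$$
\gamma^2(h-g)=2e-\|h-g\|^2\le2\beta\|h\|^2 .
$$

If $\Pi h=0$, then $g$ is a contrast. This proves the upper bound in Theorem 3.1 and, by (2), part 1 of the corollary. If $h=1$, then $g=Z\sum_iw_ig_i$ with $\sum_iw_i=1$, and $\gamma^2(g)\le2\beta$. The optimal weights can only do better, which proves part 2. ∎

### A.7. Proof of Theorem 4.1

We have $d\ge45$ and $K+1\le e^{d/16}$. Fix a design with at most $K$ cells, and add its unmonitored remainder to obtain a partition. Let $\Gamma$ be conditional expectation given this partition.

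Draw $X$ uniformly from $\{-1,1\}^d$, and draw $X'$ uniformly from the part containing $X$. Then $\|\Gamma\chi_J\|^2=\mathbb E[\chi_J(X)\chi_J(X')]$. Let $\Delta$ be the Hamming distance between $X$ and $X'$. By Hoeffding's inequality, a Hamming ball of radius $d/4$ has at most $2^de^{-d/8}$ points. Each part therefore contributes at most $e^{-d/8}$ to $\Pr(\Delta\le d/4)$, and so
$$
\Pr(\Delta\le d/4)\le e^{-d/16}.
$$

Choose $J$ at random by including each coordinate independently with probability $p=2\log d/d\le1/2$. Then
$$
\mathbb E_J\Big[\frac{|J|}d+\|\Gamma\chi_J\|^2\Big]
=p+\mathbb E(1-2p)^\Delta
\le p+\frac1d+e^{-d/16}
\le\eta:=\frac{5\log d}{d}\le\frac12 .
$$
Fix a set $J$ for which the bracket is at most $\eta$, and put $u=\chi_J-\Gamma\chi_J$. This function has mean zero on every part, and $\|u\|^2\ge1/2$. Since $0\preceq I-P\preceq I$,
$$
\langle u,(I-P)u\rangle\le2|J|/d+2\|\Gamma\chi_J\|^2\le2\eta .
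$$
In this model $2/\lambda_j-1\ge1/\lambda_j$ for all $j\ge2$. For every contrast $g$, Cauchy–Schwarz therefore gives
$$
\|u\|^4=\langle u-g,u\rangle^2\le\gamma^2(u-g)\,\langle u,(I-P)u\rangle .
$$
Thus $\gamma^2(u\mid\mathcal S)/\|u\|^2\ge1/(4\eta)=d/(20\log d)$, which is the first inequality of the theorem.

For the second, write $\lambda_{k+1}=j/d$ with $j\ge1$. Then $k+1\le\sum_{i\le j}\binom di\le(ed/j)^j$, so
$$
\lambda_{k+1}\log\frac e{\lambda_{k+1}}\ge\frac{\log(k+1)}d\ge\frac1{66\alpha}.
$$
Hence $\lambda_{k+1}$ is bounded below by a positive constant depending only on $\alpha$. Finally, $d\ge\log(16k)$ implies $d/\log d\ge\ell(k)$. ∎
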